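# Strategyproof Robust Estimation: A Sharp Threshold for Dimension-Free Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a high-dimensional mean estimator cannot be both strategyproof and optimally robust, and we determine how large an incentive to lie robustness requires. Suppose that $n$ users hold samples of $\mathcal N(\mu,I_d)$, that a fraction $\varepsilon$ of the samples are arbitrary, and that each user wants the estimate to be close to their own vector. Without incentive constraints, the outliers cause an error of order $\varepsilon$. We prove that if no lie brings the estimate closer to the liar by more than $(1-\delta)\sqrt d/n$, then they cause an error of order at least $\varepsilon\sqrt d$. This holds for all estimators, including randomized ones, so the coordinate-wise median has the optimal rate among strategyproof estimators. The threshold is sharp, including its constant. For small $\varepsilon$ and $n\ge d/\varepsilon^2$, we construct an estimator with error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ against which no lie, on any input, gains more than $(1+\delta)\sqrt d/n$.

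## 1 Introduction

Many learning systems aggregate vectors supplied by their users, such as gradients, local models or preference parameters. These systems face two different threats. Some vectors may be arbitrary, because the accounts behind them are faulty or malicious [BEGS17]. Others may be misreported by legitimate users who want the shared model to resemble their own [DFP10, CPS16]. The first threat calls for *robustness*, and the second for *strategyproofness*.

In one dimension, the median addresses both. In high dimension, the two lines of research have reached different answers. Mechanism design favors the coordinate-wise median, which is strategyproof, and the geometric median, which is approximately so in large populations [EFGH23]. Robust statistics has moved past both, since a fraction $\varepsilon$ of outliers can displace them by about $\varepsilon\sqrt d$ [LRV16]. The optimal displacement is of order $\varepsilon$ in every dimension [CGR18], and it can nearly be attained in polynomial time [DKK+16]. For a model with a million parameters, the two rates differ by a factor of a thousand.

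Caragiannis, Procaccia and Shah [CPS16] asked whether the median is the best truthful estimator of a mean, and studied this question on the line. We consider it in high dimension with outliers, where the median is furthest from optimal. Can a strategyproof estimator have dimension-free error? If not, does it help to randomize, or to tolerate a small gain from lying? To our knowledge, these questions were open.

**Contributions.** Our first result is a lower bound. Let $\gamma$ be the largest reduction in expected distance that a user can obtain by lying. If $\gamma\le(1-\delta)\sqrt d/n$, then the error is $\Omega(\delta^{3/2}\varepsilon\sqrt d)$. The estimator need not be deterministic, anonymous, continuous or equivariant. The bound extends to every covariance $\Sigma$, and identifies the minimax rate of strategyproof estimation as $(\varepsilon+n^{-1/2})\sqrt{\operatorname{Tr}\Sigma}$.

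Our second result is that $\sqrt d/n$ is the exact threshold. With $\gamma=(1+\delta)\sqrt d/n$, the unconstrained minimax rate can be attained up to the square root of a logarithm. With $\gamma=O(\sqrt d/n)$, it can be attained up to a constant, by a deterministic estimator. Both incentive guarantees hold on every input.

Finally, the obstruction persists when truthfulness is only required to be an approximate Bayes–Nash equilibrium, and the outliers merely form a second Gaussian cluster.

**Related work.** Anonymous deterministic strategyproof rules were characterized on the line by Moulin [Mou80], and in the plane, under continuity, by Kim and Roush [KR84]. The closest result to ours is due to Jia [Jia26]. It shows in every dimension that deterministic strategyproof rules which are anonymous, unanimous, translation-equivariant and of bounded individual influence are coordinate-wise order statistics in an orthonormal frame. An $\varepsilon\sqrt d$ lower bound for that class follows. This characterization does not cover randomized or approximately strategyproof estimators, and we do not use it. Other work bounds the approximation ratio of strategyproof rules on the reported data, for facility location [GH20, GJ25] and regression [DFP10, CPPS18, HPM+26].

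Our proofs borrow several ideas. The lower bound uses correlation identities of the kind found in fingerprinting arguments for differential privacy [BUV14, DSS+15]. The new step is to link two such identities through an incentive constraint. The upper bounds use Hamming distances to well-behaved datasets [DL09, AD20, HKMN23, AUZ23], and optimize a monotone statistic over large subsets, as in [FDY22]. We turn scalar estimates into a vector by the averaging that defines the Steiner point [PY89, BKL+20] and the projection median [DK09]. We bound the gain from lying by enclosing the set of outputs that one user can reach, as in [EFGH23, FGHS21].

**Structure of the paper.** Section 2 defines the model. Section 3 states the threshold theorems and explains their proofs. Section 4 treats Bayesian incentives, and Section 5 lists what remains open. Complete proofs appear in the Appendix.

## 2 Model

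Each user $i\in[n]$ holds a vector $x_i\in\mathbb R^d$. An *estimator* $M$ is a measurable map from a dataset $X=(x_1,\dots,x_n)$ and an independent random seed to $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed, and a subscript $\delta$ or $\beta$ indicates dependence on that parameter.

**Definition 1.** $M$ is *$\gamma$-strategyproof* if, for every user $i$ and all datasets $X,X'$ that differ only in entry $i$,
$$\mathbb E\|M(X)-x_i\|\le \mathbb E\|M(X')-x_i\|+\gamma ,$$
where the expectations are over the seed. It is *strategyproof* if $\gamma=0$.

Fix a known covariance $\Sigma\succ0$ and an integer $0\le f\le n/4$. Let $\varepsilon=f/n$ and $s=\sqrt{\operatorname{Tr}\Sigma}$. A clean sample $X^\circ$ consists of $n$ independent draws from $\mathcal N(\mu,\Sigma)$. An adversary, who sees $X^\circ$ but not the seed, replaces at most $f$ entries to form $X$.

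**Definition 2.** The *risk* $R(M)$ is the supremum of $(\mathbb E\|M(X)-\mu\|^2)^{1/2}$ over all $\mu\in\mathbb R^d$ and all adversaries.

Our baseline is the coordinate-wise median $\operatorname{med}(X)$, which takes the $\lceil n/2\rceil$-th largest value in each coordinate. The following properties are classical, and Appendix A recalls their proofs.

**Proposition 1.** *The coordinate-wise median is strategyproof, and so is its projection onto any fixed axis-parallel box. For every $\mu$ and every adversary,*
$$(\mathbb E\|\operatorname{med}(X)-\mu\|^4)^{1/4}\le C(\varepsilon+n^{-1/2})\,s .$$

## 3 The threshold

### 3.1 Main results

We begin with the negative result.

**Theorem 1.** *Let $0\le\alpha<1$. Every $(\alpha s/n)$-strategyproof estimator satisfies*
$$R(M)\ \ge\ \max\Big\{\frac{s}{\sqrt n},\ \frac25(1-\alpha)^{3/2}\,\varepsilon s\Big\}.$$

By Proposition 1, the minimax risk is therefore of order $(\varepsilon+n^{-1/2})s$ for every fixed $\alpha<1$.

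For the positive results, we take $\Sigma=I_d$, so that $s=\sqrt d$. Without incentive constraints, the minimax rate is then [CGR18]
$$\rho=\varepsilon+\sqrt{d/n}.$$

**Theorem 2.** *If $\rho\le c$, there is a deterministic $(C\sqrt d/n)$-strategyproof estimator with $R(M)\le C\rho$.*

**Theorem 3.** *For every $\delta>0$, there are $c_\delta,C_\delta>0$ such that, if $\rho\le c_\delta$, there is a $((1+\delta)\sqrt d/n)$-strategyproof estimator with $R(M)\le C_\delta\,\rho\sqrt{\log(1/\rho)}$.*

For fixed $\alpha$, small enough $\varepsilon>0$ and $n\ge d/\varepsilon^2$, these results give the following picture.

| Allowed gain $\gamma=\alpha\sqrt d/n$ | Minimax risk |
|---|---|
| $0\le\alpha<1$ | $\Theta(\varepsilon\sqrt d)$ |
| $\alpha>1$ | $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ |
| $\alpha\ge C$ | $\Theta(\varepsilon)$ |

### 3.2 Proof sketch of the lower bound

An accurate estimator must follow the mean of the clean data. A typical user therefore moves it by about $s/n$ in the direction of their own noise. An outlier can claim this influence by posing as a typical user, so a strategyproof estimator must grant outliers comparable influence. It remains to show that these influences add up.

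Let $t,L>0$. Draw independent vectors $\zeta,\xi_1,\dots,\xi_n\sim\mathcal N(0,\Sigma)$ and $\mu\sim\mathcal N(0,L^2\Sigma)$. For $0\le k\le f$, define the dataset $X^k$ by
$$x_j^k=\begin{cases}\mu+L(t\zeta+\xi_j)& j\le k,\\ \mu+\xi_j& j>k.\end{cases}$$
Let $Z_k=M(X^k)-\mu$ be the error, and let $a_k=\mathbb E\langle\zeta,Z_k\rangle$ be its correlation with the outliers' common direction.

**Lemma 1.** *If $R(M)<\infty$, then for $0\le k\le f$,*
$$a_k=t\sum_{j\le k}\mathbb E\langle\xi_j,Z_k\rangle,\qquad \sum_{j>k}\mathbb E\langle\xi_j,Z_k\rangle=s^2-\frac{a_k}{tL}+\frac{\mathbb E\langle\mu,Z_k\rangle}{L^2}.$$

*Sketch of proof of Theorem 1.* User $k$ can turn $X^k$ into $X^{k-1}$ by lying. For large $L$, this user essentially wants to maximize $\langle t\zeta+\xi_k,M\rangle$. The first identity evaluates the truthful report, and the second evaluates the lie. Comparing them yields a recurrence that forces $a_k$ to grow linearly in $k$. Appendix B gives the full proof.

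### 3.3 Good datasets

For the rest of this section, $\Sigma=I_d$ and $k_0=\lceil\rho n\rceil$. Let $\Phi$ be the standard normal distribution function.

**Definition 3.** A dataset $Y=(y_1,\dots,y_n)$ is *$\theta$-good* if, for all unit vectors $v$, all $t\in\mathbb R$ and all nonempty $T\subseteq[n]$,
$$\big|\#\{i:\langle v,y_i-\theta\rangle\le t\}-n\Phi(t)\big|\le C_0\sqrt{nd},\tag{G1}$$
$$\Big\|\sum_{i\in T}(y_i-\theta)\Big\|\le C_0\Big(\sqrt{|T|d}+|T|\sqrt{\log(en/|T|)}\Big).\tag{G2}$$

Let $\Theta_k(X)$ be the set of $\theta$ for which $X$ differs from some $\theta$-good dataset in at most $k$ entries. Let $D(X)$ be the least integer $k\ge0$ with $\Theta_k(X)\ne\emptyset$. If $X$ and $X'$ differ in one entry, then
$$\Theta_k(X')\subseteq\Theta_{k+1}(X)\qquad\text{and}\qquad|D(X)-D(X')|\le1.\tag{1}$$

**Lemma 2.** *For suitable absolute constants $C_0,C_1,C_2,c_0$, the following hold.*

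*(a) The clean sample is $\mu$-good with probability at least $1-e^{-d}$.*

*(b) Let $k_0\le k\le c_0n$. Delete or replace at most $k$ entries in total of a $\theta$-good dataset. For a unit vector $v$, let $z_j$ be the $j$-th largest inner product of $v$ with the resulting points. Then, for $n/4\le j\le 3n/4$,*
$$|z_j-\langle v,\theta\rangle-\Phi^{-1}(1-j/n)|\le C_1k/n .$$

*(c) For $k_0\le k\le c_0n$, the set $\Theta_k(X)$ has Euclidean diameter at most $C_2k/n$, and each of its points is within $\ell_\infty$-distance $C_2k/n$ of $\operatorname{med}(X)$.*

### 3.4 From scalar estimates to vectors

We first estimate $\mu$ along every direction, and then combine the answers. For $g\sim\mathcal N(0,I_d)$ and a square-integrable function $F$, define
$$\operatorname{St}(F)=\mathbb E[g\,F(g)].$$
When $F$ is the support function of a convex body, this is its Steiner point.

**Lemma 3.** *The map $\operatorname{St}$ sends $\langle\cdot,\theta\rangle$ to $\theta$ and $\|\cdot\|$ to $0$. Moreover:*

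*(a) $\|\operatorname{St}(F)\|^2\le\mathbb E F(g)^2$.*

*(b) If $F$ is Lipschitz, then $\operatorname{St}(F)=\mathbb E\nabla F(g)$.*

*(c) If $d\ge2$ and $0\le F(g)\le b\|g\|$ for all $g$, then $\|\operatorname{St}(F)\|\le bd/\sqrt{2\pi(d-1)}$.*

Parts (a) and (c) turn a scalar influence of order $1/n$ into a vector influence of order $\sqrt d/n$. Part (b) lets us bound the error without losing this factor $\sqrt d$.

### 3.5 Proof sketches of the upper bounds

*Sketch of proof of Theorem 2.* We average the Steiner points of the sets $\Theta_k(X)$ over $k_0$ consecutive levels. The average is accurate by Lemma 2(c). By (1), the effect of one user telescopes to $O(\sqrt d/n)$. We then project the median onto a box around this average. The box is a single point when $D(X)\le k_0$, and it grows with $D(X)$ until it contains the median. Appendix D gives the full proof.

The sharp constant needs a finer construction. It is not enough to bound how far a user can move the output. We must also ensure that a truthful report does not move the output away from the user.

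Fix a small $\beta>0$, and let $a=\lceil n/2\rceil$ and $w=\lceil\beta n\rceil$. For $S\subseteq[n]$ with $|S|\ge a$, let $z_1\ge z_2\ge\cdots$ be the values $\langle g,x_i\rangle$ for $i\in S$, and set
$$q(X_S,g)=\frac1w\sum_{j=a-w+1}^{a}z_j .$$
We call the $w$ points in this sum the *window*. Ranks are counted from the top, so enlarging $S$ can only increase $q$.

Call $S$ *admissible* if $X$ agrees on $S$ with a dataset that is $\theta$-good for some $\theta$. Subsets of admissible sets are admissible. Let
$$\Lambda=\lceil e^{1/\beta}\rceil,\qquad k_1=\Lambda k_0,\qquad K=\lceil k_1/\beta\rceil ,$$
and assume that $\rho$ is small enough that $k_1+K+1\le\beta^2n$. For $D(X)\le k_1$, define
$$m_k(g)=\max_{\substack{S\text{ admissible}\\ |S|\ge n-k}}q(X_S,g),\qquad m=\frac1K\sum_{k=k_1+1}^{k_1+K}m_k,\qquad p(X)=\operatorname{St}(m).\tag{2}$$
Define $m_k^{-i}$, $m^{-i}$ and $p^{-i}(X)$ in the same way, using only sets $S$ that omit $i$. These do not depend on $x_i$. Finally, let $\bar D(X)=\max(D(X),k_0)$.

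**Lemma 4.** *Let $\beta\le c$, $d\ge1/\beta$ and $D(X)\le k_1$. Then, for every user $i$,*

*(a) $\|p(X)-\operatorname{med}(X)\|\le C\sqrt d\,\bar D(X)/n$;*

*(b) $\|p(X)-p^{-i}(X)\|\le(1+C\beta)\sqrt d/n$;*

*(c) $\|p(X)-x_i\|\le\|p^{-i}(X)-x_i\|+C\beta\sqrt d/n$.*

**Lemma 5.** *Let $\beta\le c$, and let $G$ be the event that the clean sample is $\mu$-good. For every adversary,*
$$\mathbb E\big[\|p(X)-\mu\|^2\,\mathbf 1_G\big]\le C_\beta\,\rho^2\log(1/\rho).$$

*Sketch of proof of Theorem 3.* By Lemma 4(b), every value of $p$ that user $i$ can reach lies within about $\sqrt d/n$ of $p^{-i}(X)$. By Lemma 4(c), the truthful report does essentially as well as $p^{-i}(X)$. Hence a lie gains at most about $\sqrt d/n$. To cover all inputs, we switch to the median with a probability that grows like $\log\bar D(X)$. By Lemma 4(a), the switch adds only $O(\beta\sqrt d/n)$ to the gain. Appendix E gives the full proof.

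## 4 Bayesian incentives

The proof of Theorem 1 uses distant outliers, and Definition 1 quantifies over all reports of the other users. Neither feature is essential to the $\varepsilon s$ lower bound.

A *two-cluster population* consists of means $\mu,\nu$ and a minority $B\subseteq[n]$ with $|B|\le f$. Users in $B$ draw their vectors from $\mathcal N(\nu,\Sigma)$, and the others from $\mathcal N(\mu,\Sigma)$, all independently. A minority user *blends in* by reporting $x_i+\mu-\nu$.

**Theorem 4.** *Suppose that, in every two-cluster population, no minority user can lower $\mathbb E\|M-x_i\|^2$ by more than $s^2/n$ by blending in while the others are truthful. Here the expectation is over all samples and the seed. Then the supremum of $(\mathbb E\|M(X)-\mu\|^2)^{1/2}$ over two-cluster populations is at least $\varepsilon s/8$.*

*Sketch of proof.* We repeat the argument of Section 3.2 with the outliers at a bounded scale. The squared distance adds terms $\mathbb E\|Z_k\|^2$ to the recurrence, which we control by summation by parts. Appendix B.3 gives the full proof.

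In particular, the lower bound applies to randomized estimators that are strategyproof for the expected *squared* distance.

## 5 Conclusion

We determined the minimax rate of strategyproof mean estimation with outliers, and showed that dimension-free error becomes possible when the allowed gain from lying crosses $\sqrt d/n$. Below this threshold, no estimator improves on the rate of the coordinate-wise median.

Three questions remain. We do not know whether the logarithm in Theorem 3 is necessary. Our upper bounds assume a known $\varepsilon$ and identity covariance, whereas the lower bound allows every covariance. Lastly, our constructions are information-theoretic, and we have no polynomial-time implementation of them.

## References

- [AD20] H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.
- [AUZ23] H. Asi, J. Ullman and L. Zakynthinou. From robustness to privacy and back. ICML, 2023.
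- [BEGS17] P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.
- [BKL+20] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
- [BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [BUV14] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- [CGR18] M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.
- [CPPS18] Y. Chen, C. Podimata, A. Procaccia and N. Shah. Strategyproof linear regression in high dimensions. EC, 2018.
- [CPS16] I. Caragiannis, A. Procaccia and N. Shah. Truthful univariate estimators. ICML, 2016.
- [DFP10] O. Dekel, F. Fischer and A. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 2010.
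- [DK09] S. Durocher and D. Kirkpatrick. The projection median of a set of points. *Computational Geometry*, 2009.
- [DKK+16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- [DL09] C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
- [EFGH23] E. M. El-Mhamdi, S. Farhadkhani, R. Guerraoui and L.-N. Hoang. On the strategyproofness of the geometric median. AISTATS, 2023.
- [FDY22] J. Fang, W. Dong and K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS, 2022.
- [FGHS21] S. Farhadkhani, R. Guerraoui, L.-N. Hoang and L. Serena. Strategyproof learning: collecting trustworthy user-generated datasets. arXiv:2106.02398.
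- [GH20] S. Goel and W. Hann-Caruthers. Optimality of the coordinate-wise median mechanism for strategyproof facility location in two dimensions. arXiv:2007.00903.
- [GJ25] N. Gravin and J. Jia. Approximation guarantees of median mechanism in $\mathbb R^d$. arXiv:2502.08578.
- [HKMN23] S. Hopkins, G. Kamath, M. Majid and S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
- [HPM+26] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976.
- [Jia26] J. Jia. Strategyproof aggregation in Euclidean spaces: rigidity and median optimality. arXiv:2609.19394.
- [KR84] K. H. Kim and F. Roush. Nonmanipulability in two dimensions. *Mathematical Social Sciences*, 1984.
- [LRV16] K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.
- [Mou80] H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 1980.
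- [PY89] K. Przesławski and D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal*, 1989.

# Appendix

We use Hoeffding's inequality, the bounded differences inequality, and three other standard facts [BLM13].

- For a class of sets of VC dimension $V$ and $n$ independent samples, the expected largest deviation of a count from its mean is at most $C\sqrt{nV}$.
- For $g\sim\mathcal N(0,I_d)$, we have $\mathbb P(\|g\|>\sqrt d+\sqrt{2u})\le e^{-u}$.
- A $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$ (the Poincaré inequality).

## A The coordinate-wise median

*Proof of Proposition 1.* Fix the other reports. Each coordinate of the median is the projection of the corresponding coordinate of $x_i$ onto a fixed interval. A composition of two projections onto intervals is again a projection onto an interval, possibly a single point. Hence, with or without the additional box, the truthful report yields the reachable output closest to $x_i$.

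Now consider one coordinate, normalized to mean $0$ and variance $1$. Its median exceeds $t$ only if at least $n/2-f$ clean values exceed $t$.

For $22\varepsilon\le t\le5$, concavity gives $\Phi(t)-\frac12\ge t/11$. Hoeffding's inequality then bounds the probability by $e^{-2n(t/22)^2}$. For $t\ge5$, a union bound over subsets bounds it by $2^n(e^{-t^2/2})^{n/4}\le e^{-nt^2/16}$.

The lower tail obeys the same bounds. Thus coordinate $l$ of the error has $L^4$ norm at most $C(\varepsilon+n^{-1/2})\sqrt{\Sigma_{ll}}$. The triangle inequality in $L^2$, applied to the sum of the squared coordinates, gives the result. ∎

## B Proof of the lower bounds

### B.1 The two identities

*Proof of Lemma 1.* Given $\mu$ and $\zeta$, the dataset $X^k$ is obtained from the clean sample $(\mu+\xi_j)_j$ by replacing $k\le f$ entries. Hence $\mathbb E\|Z_k\|^2\le R(M)^2$, and all expectations below exist. Consider the centered Gaussian vectors
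$$U=\zeta-t\sum_{j\le k}\xi_j,\qquad W=\sum_{j>k}\xi_j+\frac{\zeta}{tL}-\frac{\mu}{L^2}.$$

For $j\le k$, the cross-covariance of $U$ and $x_j^k$ is $Lt\Sigma-Lt\Sigma=0$. The vector $U$ is also uncorrelated with $\mu$ and with the other entries. By joint Gaussianity, it is independent of $(\mu,X^k)$. Thus $\mathbb E\langle U,Z_k\rangle=0$, which is the first identity.

For every $j$, the cross-covariance of $W$ and $x^k_j$ is $\Sigma-\Sigma=0$. Thus $W$ is independent of $X^k$, and $\mathbb E\langle W,M(X^k)\rangle=0$. Therefore $\mathbb E\langle W,Z_k\rangle=-\mathbb E\langle W,\mu\rangle=s^2$, which is the second identity. ∎

### B.2 Proof of Theorem 1

Assume that $r=R(M)$ is finite. Permuting the entries uniformly at random before applying $M$ preserves $\gamma$-strategyproofness and does not increase the risk. We may thus assume that the law of $M(X)$ is invariant under permutations of $X$. Below, $O(1/L)$ refers to $L\to\infty$ with all other parameters fixed.

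By Cauchy–Schwarz, $|a_k|\le sr$ and $|\mathbb E\langle\mu,Z_k\rangle|\le Lsr$. The second identity of Lemma 1 with $k=0$ gives
$$s^2-O(1/L)\le\mathbb E\Big\langle\sum_j\xi_j,Z_0\Big\rangle\le\sqrt n\,sr .$$
Hence $r\ge s/\sqrt n$.

Now let $1\le k\le f$. By symmetry, the terms within each sum of Lemma 1 are equal, so
$$\mathbb E\langle\xi_k,Z_k\rangle=\frac{a_k}{tk},\qquad \mathbb E\langle\xi_k,Z_{k-1}\rangle\ge\frac{s^2}{n}-O(1/L).\tag{3}$$

Let $y=t\zeta+\xi_k$. In $X^k$, user $k$ holds $\mu+Ly$, and reporting $\mu+\xi_k$ produces $X^{k-1}$. For every value of the Gaussian vectors, Definition 1 gives
$$\mathbb E_{\rm seed}\|Ly-Z_k\|\le\mathbb E_{\rm seed}\|Ly-Z_{k-1}\|+\alpha s/n.\tag{4}$$
For every vector $z$, Cauchy–Schwarz and the inequality of arithmetic and geometric means give
$$L\|y\|^2-\langle y,z\rangle\ \le\ \|y\|\,\|Ly-z\|\ \le\ L\|y\|^2-\langle y,z\rangle+\frac{\|z\|^2}{2L}.$$
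Multiply (4) by $\|y\|$, apply these bounds and take expectations. Since $\mathbb E\|y\|\le s\sqrt{1+t^2}$, we obtain
$$\mathbb E\langle y,Z_k\rangle\ge\mathbb E\langle y,Z_{k-1}\rangle-\frac{\alpha s^2\sqrt{1+t^2}}{n}-\frac{r^2}{2L}.$$
By (3), this implies
$$\Big(t+\frac1{tk}\Big)a_k\ge t\,a_{k-1}+b,\qquad b=\frac{s^2}{n}\big(1-\alpha\sqrt{1+t^2}\big)-O(1/L),$$
where $b$ can be chosen independently of $k$.

The sequence $k\,tb/(1+t^2)$ satisfies this recurrence with equality, and $a_0=0$. By induction, $a_f\ge f\,tb/(1+t^2)$. Use $a_f\le sr$, let $L\to\infty$, and write $t=\tan\vartheta$. This yields
$$r\ge\varepsilon s\,\sin\vartheta\,(\cos\vartheta-\alpha)\qquad\text{for all }\vartheta\in(0,\pi/2).$$
Choose $\cos\vartheta=(1+\alpha)/2$. Then $\sin^2\vartheta\ge\frac34(1-\alpha)$, so $r\ge\frac{\sqrt3}{4}(1-\alpha)^{3/2}\varepsilon s$. Finally, $\sqrt3/4>2/5$. ∎

### B.3 Proof of Theorem 4

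Let $r$ be the supremum in the statement. We may assume that $r\le s$ and $f\ge1$. Symmetrizing $M$ as above preserves the hypothesis and does not increase $r$.

Draw $\zeta,\xi_j$ as before, and $\mu\sim\mathcal N(0,L^2\Sigma)$. This time, let $x_j^k=\mu+\zeta+\xi_j$ for $j\le k$, and $x_j^k=\mu+\xi_j$ otherwise. Given $(\mu,\zeta)$, this is a two-cluster population. Define $Z_k,a_k$ as before, and let $v_k=\mathbb E\|Z_k\|^2\le r^2$.

The proof of Lemma 1 applies with $U=\zeta-\sum_{j\le k}\xi_j$ and $W=\sum_{j>k}\xi_j+\zeta-\mu/L^2$. It gives $a_0=0$ and
$$\mathbb E\langle\xi_k,Z_k\rangle=\frac{a_k}k,\qquad\mathbb E\langle\xi_k,Z_{k-1}\rangle\ge\frac{s^2-sr}{n}-O(1/L).$$

When user $k$ blends in, $X^k$ becomes $X^{k-1}$. With $y=\zeta+\xi_k$, the hypothesis therefore implies $\mathbb E\|y-Z_k\|^2\le\mathbb E\|y-Z_{k-1}\|^2+s^2/n$. Expanding the squares and multiplying by $k/2$ gives
$$(k+1)a_k-ka_{k-1}\ge kb+\frac k2(v_k-v_{k-1}),\qquad b=\frac{s^2/2-sr}{n}-O(1/L).$$
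Sum over $1\le k\le f$, and note that $\sum_k k(v_k-v_{k-1})=fv_f-\sum_{k=0}^{f-1}v_k\ge-fr^2$. We get $a_f\ge fb/2-r^2/2$. Using $a_f\le sr$ and letting $L\to\infty$,
$$sr\ge\frac{\varepsilon s^2}{4}-\frac{\varepsilon sr}{2}-\frac{r^2}2\ge\frac{\varepsilon s^2}4-sr .$$
Hence $r\ge\varepsilon s/8$. ∎

## C Tools for the upper bounds

*Proof of Lemma 2.* (a) Halfspaces have VC dimension $d+1$. The VC bound and bounded differences give (G1) with probability at least $1-e^{-d-1}$.

For $|T|=j$, the sum in (G2) is distributed as $\sqrt j\,g$. Apply the Gaussian norm bound with $u=d+1+j+j\log(en/j)$. There are at most $(en/j)^j$ sets of size $j$, so (G2) fails with probability at most $\sum_{j\ge1}e^{-d-1-j}\le e^{-d-1}$.

(b) Since $k\ge\sqrt{nd}$, the number of resulting points $x$ with $\langle v,x-\theta\rangle>t$ is within $(1+C_0)k$ of $n(1-\Phi(t))$. Thus $z_j-\langle v,\theta\rangle$ lies between the two numbers $\Phi^{-1}(1-j/n\pm(2+C_0)k/n)$. For small $c_0$, their arguments lie in $[1/8,7/8]$, where $\Phi^{-1}$ is Lipschitz.

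(c) Apply (b) to $X$ with $j=\lceil n/2\rceil$. For every $\theta\in\Theta_k(X)$ and every unit $v$, the number $\langle v,\theta\rangle$ is within $Ck/n$ of the median of the $\langle v,x_i\rangle$. Both claims follow. ∎

For each $v$, condition (G1) amounts to finitely many bounds on order statistics. Goodness is therefore a semialgebraic condition on $(Y,\theta)$, and our estimators are measurable.

*Proof of Lemma 3.* The two values follow from $\mathbb E gg^{\top}=I_d$ and symmetry. For (a), apply Cauchy–Schwarz to $\mathbb E[\langle g,e\rangle F(g)]$, where $e$ is a unit vector. Part (b) is Gaussian integration by parts. For (c), the norm and direction of $g$ are independent, so
$$\langle e,\operatorname{St}(F)\rangle\le b\,\mathbb E\big[\|g\|\langle g,e\rangle_+\big]=b\,\frac{\mathbb E\|g\|^2}{\mathbb E\|g\|}\,\mathbb E\langle g,e\rangle_+=\frac{bd}{\sqrt{2\pi}\,\mathbb E\|g\|}.$$
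The Poincaré inequality gives $(\mathbb E\|g\|)^2\ge d-1$. ∎

We also need to control the error outside the event $G$ that the clean sample is $\mu$-good.

**Lemma 6.** *If $\|M(X)-\operatorname{med}(X)\|\le b\rho\sqrt d$ always holds, then $\mathbb E[\|M(X)-\mu\|^2\mathbf 1_{G^c}]\le C(1+b^2)\rho^2$.*

*Proof.* Proposition 1 gives $(\mathbb E\|M(X)-\mu\|^4)^{1/2}\le C(1+b^2)\rho^2d$. By Cauchy–Schwarz and Lemma 2(a), the expectation is at most $C(1+b^2)\rho^2de^{-d/2}$. ∎

## D Proof of Theorem 2

### D.1 The estimator

Assume that $3k_0\le c_0n$. For $D(X)\le2k_0$, define
$$h_k(X,g)=\sup_{\theta\in\Theta_k(X)}\langle g,\theta\rangle,\qquad h(X,\cdot)=\frac1{k_0}\sum_{k=2k_0}^{3k_0-1}h_k(X,\cdot),\qquad u(X)=\operatorname{St}(h(X,\cdot)).$$
Wherever it exists, the gradient of $h_k$ in $g$ lies in the closed convex hull of $\Theta_k(X)$. By Lemma 3(b), $u(X)$ lies in the closed convex hull of $\Theta_{3k_0}(X)$. Lemma 2(c) then gives, for all $\theta\in\Theta_{3k_0}(X)$,
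$$\|u(X)-\theta\|\le\frac{3C_2k_0}{n},\qquad\|u(X)-\operatorname{med}(X)\|_\infty\le\frac{3C_2k_0}n.\tag{5}$$

Let $Q(X)$ be the axis-parallel cube with center $u(X)$ and half-width $\ell(X)=3C_2(D(X)-k_0)_+/n$. Write $P_Q$ for the projection onto $Q$, and set
$$M(X)=\begin{cases}P_{Q(X)}\operatorname{med}(X)& D(X)\le2k_0,\\ \operatorname{med}(X)&D(X)>2k_0.\end{cases}$$
By (5), we also have $M(X)=\operatorname{med}(X)$ when $D(X)=2k_0$.

### D.2 Incentives

Let $X,X'$ differ only in entry $i$. If either has $D>2k_0$, then both have $D\ge2k_0$. Both outputs are then medians, and the lie gains nothing.

Otherwise, (1) gives $h_k(X',g)\le h_{k+1}(X,g)$. Hence
$$h(X',g)-h(X,g)\le\frac{h_{3k_0}(X,g)-h_{2k_0}(X,g)}{k_0}\le\frac{3C_2\|g\|}{n}.$$
The same holds with $X$ and $X'$ exchanged, so Lemma 3(a) gives $\|u(X)-u(X')\|\le3C_2\sqrt d/n$. Also, $|\ell(X)-\ell(X')|\le3C_2/n$. The projections of any point onto $Q(X)$ and $Q(X')$ are therefore at most $6C_2\sqrt d/n$ apart. By Proposition 1, applied to the fixed box $Q(X)$,
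$$\|M(X)-x_i\|\le\|P_{Q(X)}\operatorname{med}(X')-x_i\|\le\|M(X')-x_i\|+6C_2\sqrt d/n .$$

### D.3 Accuracy

On $G$, we have $\mu\in\Theta_f(X)$ and $D(X)\le f\le k_0$. Thus $M(X)=u(X)$, and (5) gives $\|M(X)-\mu\|\le C\rho$. On every input, (5) also gives $\|M(X)-\operatorname{med}(X)\|\le C\rho\sqrt d$. Lemma 6 completes the proof. ∎

## E Proof of Theorem 3

Throughout, $\beta$ is below a small absolute constant, and $k_1+K+1\le\beta^2n$. Constants written $C$ do not depend on $\beta$.

### E.1 The influence of one user

*Proof of Lemma 4.* Fix $\theta\in\Theta_{D(X)}(X)$. Let $S_0$ be a set of size $n-D(X)$ on which $X$ agrees with a $\theta$-good dataset.

**Part (a).** For $k\ge k_1+1$, the set $S_0\setminus\{i\}$ is admissible and has size at least $n-k$. By monotonicity of $q$, for $k_1+1\le k\le k_1+K+1$,
$$q(X_{S_0\setminus\{i\}},g)\le m_k^{-i}(g)\le m_k(g)\le q(X,g).$$
Both outer lists arise from a $\theta$-good dataset by at most $2\bar D(X)$ deletions or replacements. Let $b_0=\frac1w\sum_{j=a-w+1}^a\Phi^{-1}(1-j/n)$. By Lemma 2(b), each of the functions $F=m_k$ and $F=m_k^{-i}$ satisfies
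$$\big|F(g)-\langle g,\theta\rangle-b_0\|g\|\big|\le\frac{2C_1\bar D(X)}{n}\|g\|.\tag{6}$$
Lemma 3 then gives
$$\max\big\{\|p(X)-\theta\|,\ \|p^{-i}(X)-\theta\|\big\}\le2C_1\sqrt d\,\bar D(X)/n.\tag{7}$$
Lemma 2(c) gives $\|\operatorname{med}(X)-\theta\|\le C_2\sqrt d\,\bar D(X)/n$, and (a) follows.

**The scalar influence.** Let $v$ be a unit vector, and let $S\not\ni i$ have size at least $n-(k_1+K+1)$. Write $z_j$ for the $j$-th largest value of $\langle v,x_l\rangle$ over $l\in S$. Inserting one value into this sorted list gives
$$q(X_{S\cup\{i\}},v)-q(X_S,v)=\frac{\big(\min\{\langle v,x_i\rangle,z_{a-w}\}-z_a\big)_+}{w}.$$
The list $X_S$ arises from a $\theta$-good dataset by at most $2\beta^2n$ deletions or replacements. We have $1/n\le\beta^2$ and $(\Phi^{-1})'(1/2)=\sqrt{2\pi}$. So Lemma 2(b) gives
$$|z_a-\langle v,\theta\rangle|\le C\beta^2,\qquad|z_{a-w}-\langle v,\theta\rangle-\sqrt{2\pi}\,\beta|\le C\beta^2 .$$
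Since $w\ge\beta n$, the increment of $q$ is at most
$$J(v)=\min\Big\{\frac{\sqrt{2\pi}}n,\ \frac{\langle v,x_i-\theta\rangle_+}{w}\Big\}+\frac{C\beta}n .$$

Removing $i$ from a maximizer in (2) leaves an admissible set. Therefore
$$m_k^{-i}(v)\le m_k(v)\le m_{k+1}^{-i}(v)+J(v).$$
Let $\Delta=m-m^{-i}$. Averaging over $k$ and telescoping gives
$$0\le\Delta(v)\le J(v)+\frac{m^{-i}_{k_1+K+1}(v)-m^{-i}_{k_1+1}(v)}{K}.$$
By (6), the last term is at most $4C_1k_1/(nK)\le4C_1\beta/n$. By homogeneity, for all $g$,
$$0\le\Delta(g)\le\min\Big\{\frac{\sqrt{2\pi}\,\|g\|}n,\ \frac{\langle g,x_i-\theta\rangle_+}{w}\Big\}+\frac{C\beta\|g\|}n.\tag{8}$$

**Part (b).** We have $p(X)-p^{-i}(X)=\operatorname{St}(\Delta)$. The first bound in (8), Lemma 3(c) and $d\ge1/\beta$ give
$$\|\operatorname{St}(\Delta)\|\le\frac{\sqrt{2\pi}+C\beta}{n}\cdot\frac d{\sqrt{2\pi(d-1)}}\le(1+C\beta)\frac{\sqrt d}n .$$

**Part (c).** Let $y=x_i-p^{-i}(X)$. Split $\Delta=\Delta_1+\Delta_2$, where $\Delta_1(g)=\min\{\Delta(g),\langle g,y\rangle_+/w\}$. The second bound in (8) gives
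$$0\le\Delta_2(g)\le\frac{|\langle g,p^{-i}(X)-\theta\rangle|}{w}+\frac{C\beta\|g\|}{n}.$$
By (7), $\|p^{-i}(X)-\theta\|\le2C_1\beta^2\sqrt d$. Lemma 3(a) therefore yields $\|\operatorname{St}(\Delta_2)\|\le C\beta\sqrt d/n$.

Let $u_1=\operatorname{St}(\Delta_1)$. Wherever $\Delta_1(g)>0$, we have $\langle g,y\rangle\ge w\Delta_1(g)$. Thus
$$\langle y,u_1\rangle=\mathbb E[\langle g,y\rangle\Delta_1(g)]\ge w\,\mathbb E\Delta_1(g)^2\ge\|u_1\|^2 ,$$
which implies $\|y-u_1\|\le\|y\|$. Since $x_i-p(X)=y-u_1-\operatorname{St}(\Delta_2)$, part (c) follows. ∎

### E.2 Accuracy

*Proof of Lemma 5.* We compare $p(X)$ with the clean statistic $p^\circ=\operatorname{St}(q(X^\circ,\cdot))$.

For a unit vector $v$, the quantity $q(X^\circ,v)-\langle v,\mu\rangle$ is an average of $w$ order statistics of $n$ independent standard normal variables. Its mean $b_1$ does not depend on $v$. It is a $w^{-1/2}$-Lipschitz function of these variables, so its variance is at most $1/w$. Applying Lemma 3(a) to $q(X^\circ,g)-\langle g,\mu\rangle-b_1\|g\|$ gives
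$$\mathbb E\|p^\circ-\mu\|^2\le d/w\le\rho^2/\beta.\tag{9}$$

Now assume $G$, so that $D(X)\le f\le k_0$, and fix $k_1<k\le k_1+K$. The functions $m_k$ and $q(X^\circ,\cdot)$ are continuous and piecewise linear. For almost every $g$, the gradient $\nabla m_k(g)$ is the mean of the window of $X_S$, for some maximizer $S$ in (2). Likewise, $\nabla q(X^\circ,g)$ is the mean of the window of $X^\circ$. We break ties between entries by index.

Let $I=\{i\in S:x_i=x_i^\circ\}$, so that $|I|\ge n-2k$. An index of rank $j$ within $I$ has rank between $j$ and $j+2k$ in each of the two lists. Hence the $w-2k$ indices whose rank within $I$ lies in $[a-w+1,a-2k]$ belong to both windows. Each window has $2k$ remaining points.

By admissibility, $X_S$ is part of a $\theta'$-good dataset for some $\theta'$. Both $\theta'$ and $\mu$ lie in $\Theta_k(X)$, so $\|\theta'-\mu\|\le C_2k/n$. Applying (G2) to the two sets of remaining points gives
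$$w\,\|\nabla m_k(g)-\nabla q(X^\circ,g)\|\le2C_0\Big(\sqrt{2kd}+2k\sqrt{\log\frac{en}{2k}}\Big)+2k\|\theta'-\mu\| .$$
We have $d\le\rho n\le k\le C_\beta\rho n$ and $w\ge\beta n$. The two gradients therefore differ by at most $C_\beta\rho\sqrt{\log(1/\rho)}$. Averaging over $k$ and $g$, Lemma 3(b) gives the same bound on $\|p(X)-p^\circ\|$. Together with (9), this proves the lemma. ∎

### E.3 Extension to all inputs

*Proof of Theorem 3.* Let $\beta=c\min(\delta,1)$, and choose $c_\delta$ so that $\rho\le c_\delta$ implies $k_1+K+1\le\beta^2n$. If $d<1/\beta$, the median already has risk at most $C_\delta\rho$, by Proposition 1. Assume therefore that $d\ge1/\beta$, and define
$$\lambda(X)=\Big(1-\frac{\log(\bar D(X)/k_0)}{\log\Lambda}\Big)_+ .$$
The estimator $M$ outputs $p(X)$ with probability $\lambda(X)$, and $\operatorname{med}(X)$ otherwise. It is well defined, because $\lambda(X)=0$ whenever $D(X)\ge k_1$.

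Let $X,X'$ differ only in entry $i$. If $\lambda(X)=\lambda(X')=0$, the lie gains nothing. Otherwise, both datasets have $D\le k_1$, by (1). Apply Lemma 4(c) to $X$ and Lemma 4(b) to $X'$. Since $p^{-i}(X)=p^{-i}(X')$,
$$\|p(X)-x_i\|\le\|p(X')-x_i\|+(1+C\beta)\sqrt d/n .$$
We also have $\|\operatorname{med}(X)-x_i\|\le\|\operatorname{med}(X')-x_i\|$. Average these two inequalities with weights $\lambda(X)$ and $1-\lambda(X)$, and then change the weights on the right to those of $X'$. This gives
$$\mathbb E\|M(X)-x_i\|\le\mathbb E\|M(X')-x_i\|+(1+C\beta)\frac{\sqrt d}n+|\lambda(X)-\lambda(X')|\,\|p(X')-\operatorname{med}(X')\| .$$
The positive integers $\bar D(X)$ and $\bar D(X')$ differ by at most one, and $\log\Lambda\ge1/\beta$. Hence $|\lambda(X)-\lambda(X')|\le2\beta/\bar D(X')$. By Lemma 4(a), the last term is at most $C\beta\sqrt d/n$. The total gain is thus at most $(1+C\beta)\sqrt d/n$, which is at most $(1+\delta)\sqrt d/n$ for small enough $c$.

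It remains to bound the risk. On $G$, we have $D(X)\le k_0$, so $M(X)=p(X)$ and Lemma 5 applies. On every input, Lemma 4(a) gives $\|M(X)-\operatorname{med}(X)\|\le C_\beta\rho\sqrt d$, so Lemma 6 bounds the contribution of $G^c$. Therefore $R(M)\le C_\delta\,\rho\sqrt{\log(1/\rho)}$. ∎
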